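# Guarantees at a Discount: Discounted Beyond Worst-Case Synthesis Is Decidable Exactly When the Inverse Discount Factor Is a Pisot Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beyond worst-case synthesis, introduced by Bruyère, Filiot, Randour and Raskin, asks for a strategy in a finite weighted game that exceeds one threshold on every play, and a second threshold in expectation against a given stochastic model of the adversary. We determine the complexity of this problem for the discounted sum, with integer weights and strict rational thresholds, for every fixed real discount factor $\lambda\in(0,1)$. If $1/\lambda$ is a Pisot number, the problem is EXPTIME-complete. For every other $\lambda$ it is undecidable, already on one fixed graph with one memoryless model. A rational $\lambda$ thus gives a decidable problem only when $1/\lambda$ is an integer. Undecidability concerns the exact comparison with the threshold: for algebraic $\lambda$, the optimal expectation can be approximated. We also prove that the beyond worst-case shortest path problem, with positive weights in binary, is EXPTIME-complete. This closes the gap left in the original paper.

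## 1 Introduction

**Classical models.** A controller may be designed against a hostile environment, by solving a game, or against a random one, by solving a Markov decision process (MDP). Bruyère, Filiot, Randour and Raskin [9] asked for both at once. Their *beyond worst-case* (BWC) problem requires a guarantee on all plays together with a good expectation. For the mean-payoff, they showed that it lies in NP ∩ coNP, as the game alone does. For the shortest path, they gave a pseudo-polynomial algorithm and a PP lower bound. They left other value functions to future work.

**What if payoffs are discounted?** The discounted sum is the standard criterion in planning and reinforcement learning. For a fixed rational discount factor, both games and MDPs are solvable in polynomial time. Their combination has been studied as *guaranteed payoff optimization* [11], with the aim of finding near-optimal strategies. To our knowledge, decidability of the exact problem was open. We show that the answer depends on the arithmetic of the discount factor, and we locate the boundary exactly. Table 1 summarizes the situation.

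| | worst-case | expected value | **BWC** |
|---|---|---|---|
| mean-payoff | NP ∩ coNP | P | NP ∩ coNP [9] |
| shortest path | P | P | **EXPTIME-complete** |
| discounted sum, $1/\lambda$ Pisot | P | P | **EXPTIME-complete** |
| discounted sum, any other $\lambda$ | P (algebraic $\lambda$) | P (algebraic $\lambda$) | **undecidable** |

*Table 1. Complexity of the decision problems, with $\lambda$ fixed and numbers in binary. Bold entries are proved here.*

**Example.** Each year a business gains 1 with probability $2/3$ and loses 1 otherwise. Its owner may close it at any time. She wants a high expected discounted profit, but insists on a total above $-2$. What matters is her *slack* $x$, the margin over the guarantee measured in the current year's money. It starts at 2 and evolves by $x\mapsto(x\pm1)/\lambda$. She may stay open only while $x>1$, and she is out of danger once $x>1/(1-\lambda)$.

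For $\lambda=1/2$ the slack is an integer, so finitely many values matter. For $\lambda=4/5$ it can stay in $(1,5]$ forever, with denominators $4,16,64,\dots$ We show that in larger games this unbounded precision can drive a Turing machine.

**Contributions.** Our main result is a dichotomy over all real discount factors (Thm. 1). The discounted BWC problem is EXPTIME-complete if $1/\lambda$ is a Pisot number, and undecidable otherwise. It is therefore decidable for $\lambda=1/2$ and for the inverse of the golden ratio, and undecidable for $2/3$ and $1/\sqrt2$. As the least Pisot number is $1.3247\ldots$ [21], it is undecidable for every $\lambda\ge0.76$. For algebraic $\lambda$ on the undecidable side, no computable function bounds the memory that winning strategies need (Cor. 1).

Our second result is that the BWC shortest path problem is EXPTIME-complete (Thm. 2). All lower bounds use a single weight function and a memoryless model that gives positive probability to every edge of the adversary.

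**Related work.** The BWC framework has been extended to several dimensions [12], to parity objectives [5] and to window objectives [14]. For the discounted sum, Chatterjee et al. [11] characterize the strategies that respect the guarantee by tracking the slack. Our Lemma 3 is a form of their observation. Brázdil et al. [8] study the probability of exceeding a discounted threshold. They note that finitely many wealth levels matter when $1/\lambda$ is an integer, and that infinitely many may matter otherwise.

Exact questions on discounted sums often run into the target discounted-sum problem [7], whose stochastic version is studied in [6]. We neither use nor solve that problem. An exact threshold problem was recently shown undecidable for *robust* discounted MDPs [24], where the transition probabilities are uncertain. In our games everything is known and observed.

Pisot numbers mark the limit of finite-state arithmetic in real bases [4]. We use the corresponding property of polynomials with bounded coefficients, which goes back to Bugeaud [10] and was sharpened in [1,13].

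Our simulation of machines builds on Balaji et al. [3], who proved that finding an optimal first action in a finite-horizon MDP is EXPTIME-complete. Following [2], they simulate subtraction by adding a common offset to all values. This allows two values to be compared with each other. We must compare a value with a *constant*, so we also have to control the offset. Encoding stacks by numbers with gaps is classical [22]. Piribauer and Baier [18] encode linear recurrences in MDP values, and [23] simulates counter machines in max-plus arithmetic.

For the shortest path, the PP lower bound combines [9] with [15]. Haase and Kiefer [16] prove EXPTIME-completeness for a different problem, with Boolean constraints on the cost.

**Structure of the paper.** Sect. 2 fixes notation and Sect. 3 states the problem. Sect. 4 contains the simulation shared by all lower bounds. Sect. 5 treats the discounted sum and Sect. 6 the shortest path.

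## 2 Preliminaries

**Games and strategies.** A *game* is a finite directed graph without dead ends, with integer weights on its edges and an initial state. Each state belongs to player $\mathcal P_1$ or to player $\mathcal P_2$. We write $W\ge1$ for a bound on the absolute weights. A *strategy* maps each history ending in a state of its player to a distribution over the successors. It has *finite memory* if a Moore machine with deterministic updates and rational output distributions implements it. An *outcome* of a strategy is an infinite play in which all moves of its player have positive probability.

**Value functions.** For a play with weights $w_0,w_1,\dots$, the *discounted sum* is $\mathsf{DS}_\lambda=\sum_n\lambda^nw_n$. We put $\beta=1/\lambda$. When weights are positive and a target set is given, the *truncated sum* $\mathsf{TS}$ is the total weight up to the first visit to the target, or $\infty$ if there is none.

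**Discounted games and MDPs.** We use three standard facts.

1. Each state $s$ of a discounted game has a value $\mathrm{val}(s)$, which both players can enforce with pure memoryless strategies [20]. It is the maximum (for $\mathcal P_1$) or minimum (for $\mathcal P_2$) of $w(s,s')+\lambda\,\mathrm{val}(s')$ over the successors $s'$.
2. In a countable discounted MDP with finite action sets and bounded rewards, the optimal value satisfies the Bellman equation and is attained by a pure memoryless policy [19].
3. For a fixed discount factor, strategy iteration solves finite games and MDPs in polynomially many iterations [17]. Each iteration takes linear algebra and comparisons over $\mathbb Q(\lambda)$. So for fixed algebraic $\lambda$, values are computable exactly in polynomial time.

**Pisot numbers.** A *Pisot number* is a real algebraic integer greater than 1 whose other conjugates all have modulus less than 1. The rational Pisot numbers are $2,3,4,\dots$

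**Proposition 1 (Feng [13]).** *Let $\alpha>1$ be real and let $m\ge1$ be an integer. The set*
$$Y_m(\alpha)=\Big\{\sum_{j=0}^{n}w_j\alpha^j \;\Big|\; n\ge0,\ w_j\in\{-m,\dots,m\}\Big\}$$
*is dense in $\mathbb R$ if and only if $\alpha<m+1$ and $\alpha$ is not a Pisot number.*

**Lemma 1.** *(a) If $\beta>1$ is not Pisot, then at least one of $\beta^3,\beta^4$ is not Pisot. (b) For every real $\alpha$, there are arbitrarily large rationals outside $\mathbb Z[\alpha]$.*

*Proof.* (a) Suppose both powers are Pisot. Then $\beta$ is an algebraic integer. Let $\beta'$ be a conjugate of $\beta$ with $|\beta'|\ge1$. Its cube is a conjugate of $\beta^3$ of modulus at least 1, so $\beta'^3=\beta^3$. Likewise $\beta'^4=\beta^4$. Hence $\beta'=\beta$, and $\beta$ is Pisot.

(b) It suffices to find a prime $p$ with $1/p\notin\mathbb Z[\alpha]$, and to add integers to $1/p$. If $\alpha$ is transcendental, any prime works. Otherwise let $f\in\mathbb Z[X]$ be its primitive minimal polynomial, and take $p$ not dividing the leading coefficient. Then $\mathbb Z[\alpha]/(p)\cong\mathbb F_p[X]/(f)$ is not the zero ring, so $p$ is not invertible. ∎

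## 3 Beyond Worst-Case Synthesis

**Definition 1 ([9]).** An instance of the *BWC problem* for a value function $f$ consists of a game, a finite-memory strategy of $\mathcal P_2$ called the *model*, and rationals $\mu,\nu$. It is positive if $\mathcal P_1$ has a finite-memory strategy such that

- $f>\mu$ on all its outcomes (the *guarantee*), and
- the expectation of $f$ against the model is greater than $\nu$.

We write $\mathrm{BWC}_\lambda$ for the case $f=\mathsf{DS}_\lambda$. The factor $\lambda$ is not part of the input. The *BWC shortest path problem* is the case $f=\mathsf{TS}$ with both inequalities reversed.

We may assume that the model is memoryless, by taking the product of the game with its Moore machine [9, Sect. 4.3]. A memoryless model has *full support* if it gives positive probability to every edge of $\mathcal P_2$.

## 4 Computing with Expectations

A *Bellman operator* on a finite set $I$ is a map $F\colon\mathbb R^I\to\mathbb R^I$ of the form
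$$F(u)(i)=\max_{\pi\in\Pi(i)}\ \sum_{j\in I}\pi(j)\,u(j),$$
where each $\Pi(i)$ is a finite nonempty set of rational distributions on $I$. It commutes with adding a constant and with multiplying by a nonnegative scalar. It does not increase the maximum norm.

**Sweeping machines.** A *sweeping machine* has a finite set $P$ of states, including $p_0$ and $p_{\rm acc}$, an alphabet $\Gamma=\{0,\dots,h-1\}$, and a transition function $\tau\colon P\times\Gamma\to P\times(\Gamma\setminus\{0\})$. A *stack* is a word in $(\Gamma\setminus\{0\})^*0$, written top first. A configuration $(p,\gamma,\eta)$ consists of a state and two stacks. Let $a$ be the top of $\gamma$ and let $\tau(p,a)=(p',b)$.

- If $a\ne0$ and $\gamma=a\gamma'$, the next configuration is $(p',\gamma',b\eta)$.
- If $a=0$, it is $(p',\eta,b0)$.

The input is a stack $\gamma_0$, and the run starts in $(p_0,\gamma_0,0)$. The machine *accepts at time $t$* if its state after $t$ steps is $p_{\rm acc}$.

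Such a machine traverses a tape in alternate directions and adds a cell at the end of each sweep. It simulates a Turing machine with quadratic overhead: mark the scanned cell, and perform each move during a sweep that goes in the direction of that move.

**Lemma 2.** *For every sweeping machine there are a Bellman operator $F$ and an index $\mathsf{out}\in I$ with the following property. From any input, one can compute in polynomial time a rational vector $u_0\in[-1,1]^I$ such that, for all $n\ge0$, the iterate $u_n=F^n(u_0)$ satisfies*

1. *$u_n(\mathsf{out})\ge0$, and*
2. *$u_n(\mathsf{out})>0$ if and only if the machine accepts at some time $t\le n-2$.*

The vector $u_n$ will hold the $n$-th configuration, shifted by an offset. A maximum reads the top of a stack, but each reading increases the offset. We therefore compute, while a stack is being written, how much its reading will add. This *debt* is subtracted in advance.

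*Proof.* **Codes and debts.** Put $B=4h+1$ and $\kappa=4Bh+4$. Define $\mathrm{code}(0)=0$ and $\mathrm{code}(a\gamma)=a+\mathrm{code}(\gamma)/B$. All codes lie in $[0,h)$, and a stack with top $a$ has its code in $[a,a+\frac14]$. Let
$$\ell_a(x)=\kappa\,(2ax-a^2)=\kappa\,\big(x^2-(x-a)^2\big).$$
If $x$ is the code of a stack with top $a$, then $0\le\ell_a(x)\le\kappa h^2$, and
$$\ell_a(x)-\ell_{a'}(x)\ \ge\ \kappa\big(\tfrac9{16}-\tfrac1{16}\big)=2Bh+2\qquad\text{for all }a'\ne a.\tag{1}$$
For an integer $N>\kappa h^2+1$, to be fixed below, define
$$\mathrm{debt}(0)=0,\qquad \mathrm{debt}(a\gamma)=\frac{\ell_a(\mathrm{code}(a\gamma))+\mathrm{debt}(\gamma)}N .$$
By induction, all debts lie in $[0,1)$.

**Steps as linear maps.** Encode $(p,\gamma,\eta)$ by a vector $z$ with one block of four entries for each state. Block $p$ holds
$$(1,x,y,D)=\big(1,\ \mathrm{code}(\gamma),\ \mathrm{code}(\eta),\ \mathrm{debt}(\eta)\big),$$
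and the other blocks are zero. For $a\in\Gamma$, define a linear map $\Phi_a$ as follows. If $\tau(p,a)=(p',b)$, it sends block $p$ to block $p'$ by
$$(1,x,y,D)\mapsto\begin{cases}\big(1,\ B(x-a),\ b+y/B,\ (\ell_b(b+y/B)+D)/N\big)&\text{if }a\ne0,\\[2pt] \big(1,\ y,\ b,\ \ell_b(b)/N\big)&\text{if }a=0.\end{cases}$$
Constants are read as multiples of the first entry of the block. With the same convention, define the linear form
$$g_a(z)=\ell_a(x)-[a=0]\,D+[p=p_{\rm acc}],$$
where a bracket is 1 if its condition holds and 0 otherwise.

Let $(p_n,\gamma_n,\eta_n)$ be the run, $z_n$ its encoding, and $a_n$ the top of $\gamma_n$. Then $z_{n+1}=\Phi_{a_n}(z_n)$. For every $a$, each entry $\Phi_a^j(z_n)$ has absolute value at most $Bh$. By (1), $g_{a_n}(z_n)>g_a(z_n)+2Bh$ for $a\neq a_n$. Hence, for each coordinate $j$ and each sign,
$$\max_a g_a(z_n)=g_{a_n}(z_n),\qquad \max_a\,\big(g_a\pm\Phi^j_a\big)(z_n)=g_{a_n}(z_n)\pm z^j_{n+1}.\tag{2}$$
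The coefficients of these forms are bounded independently of $N$. We can thus fix $N$ so that, in each form, their absolute values sum to at most $N$.

**The offset.** Let $o_0=-\mathrm{debt}(\gamma_0)$ and $o_{n+1}=o_n+N^{-n-1}g_{a_n}(z_n)$. We claim that
$$o_n=\sum_{t<n}N^{-t-1}[p_t=p_{\rm acc}]\;-\;N^{-n}\,\mathrm{debt}(\gamma_n).\tag{3}$$
The induction step amounts to
$$N\,\mathrm{debt}(\gamma_n)-\mathrm{debt}(\gamma_{n+1})=\ell_{a_n}(\mathrm{code}(\gamma_n))-[a_n=0]\,\mathrm{debt}(\eta_n).$$
For $a_n\ne0$ this is the definition of the debt. For $a_n=0$ it holds because $\mathrm{debt}(0)=0$, $\ell_0=0$ and $\gamma_{n+1}=\eta_n$. Since debts lie in $[0,1)$, Eq. (3) shows that $o_n>0$ exactly when the machine accepts at some time $t<n$.

**The operator.** Take an index $\circ$, and two indices $(j,+)$ and $(j,-)$ for each coordinate $j$. Put
$$u_n(\circ)=o_n,\qquad u_n(j,\pm)=o_n\pm N^{-n}z_n^j .$$
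For a form $f(z)=\sum_jf_jz^j$ with $\sum_j|f_j|\le N$, let $\pi_f$ put mass $|f_j|/N$ on $(j,\operatorname{sign}f_j)$ and the remaining mass on $\circ$. The mean of $u_n$ under $\pi_f$ is $o_n+N^{-n-1}f(z_n)$. Define
$$\Pi(\circ)=\{\pi_{g_a}\mid a\in\Gamma\},\qquad \Pi(j,\pm)=\{\pi_{g_a\pm\Phi_a^j}\mid a\in\Gamma\}.$$
By (2), $F(u_n)=u_{n+1}$.

Finally, add two indices with initial value 0. The index $\mathsf{nil}$ moves surely to itself. The index $\mathsf{out}$ has a choice between moving to $\mathsf{nil}$ and moving to $\circ$. Then $u_n(\mathsf{out})=\max(0,o_{n-1})$ for $n\ge1$. The entries of $u_0$ have size linear in the input, and we rescale them into $[-1,1]$. ∎

## 5 Discounted-Sum Value Function

### 5.1 The approach in a nutshell

**Theorem 1.** *Let $\lambda\in(0,1)$ be real.*

*(a) If $1/\lambda$ is a Pisot number, then $\mathrm{BWC}_\lambda$ is EXPTIME-complete.*

*(b) Otherwise, the halting problem many-one reduces to $\mathrm{BWC}_\lambda$. The reduction uses $\mu=0$, and one graph and one memoryless model with full support that depend only on $\lambda$. Only the weights and $\nu$ vary.*

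**Slack.** The guarantee restricts the moves of $\mathcal P_1$ through one real number, the slack. For a Pisot base, only finitely many of its values matter (Sect. 5.2).

**Timers.** For any other base, random weights can bring the slack arbitrarily close to zero without making it zero. Left alone, a tiny slack grows geometrically. After a long time it either unlocks a profitable action or forces a costly one, depending on its sign. We use this delay as the horizon $n$ of Lemma 2.

**Cancellation.** We have no formula for the distribution of these delays, yet the reduction must output an exact threshold. We therefore make the optimal value an *odd* function of the slack whenever the machine does not accept. The unknown terms then cancel in pairs, and only acceptance breaks the symmetry (Sect. 5.4). The EXPTIME lower bound uses a similar cancellation (Sect. 5.5).

### 5.2 Safe configurations and the Pisot case

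The *slack* after weights $w_0,\dots,w_{n-1}$ is $x=\beta^n\big(\sum_{i<n}\lambda^iw_i-\mu\big)$. An edge of weight $w$ changes it to $\beta(x+w)$. For every continuation of the play,
$$\mathsf{DS}_\lambda(\text{play})-\mu=\lambda^n\big(x+\mathsf{DS}_\lambda(\text{continuation})\big).\tag{4}$$
Call a configuration $(s,x)$ *safe* if $x+\mathrm{val}(s)>0$. By the equations for $\mathrm{val}$, a safe configuration of $\mathcal P_1$ has a safe successor, and one of $\mathcal P_2$ has only safe successors. Together with the model, the reachable safe configurations thus form a countable MDP. Let $V$ be its optimal expected discounted sum.

**Lemma 3.** *For every $\lambda$, an instance is positive if and only if the initial configuration is safe and $V>\nu$. The same holds if infinite memory is allowed.*

*Proof.* From an unsafe configuration, $\mathcal P_2$ can violate the guarantee, by (4). So a strategy that meets the guarantee visits only safe configurations, and its expectation is at most $V$.

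Conversely, follow an optimal policy of the MDP for $T$ steps, and then a memoryless strategy that enforces $\mathrm{val}$. This takes finite memory. The configuration at time $T$ is safe whatever $\mathcal P_2$ does, so the guarantee holds by (4). The expectation is at least $V-2\lambda^TW/(1-\lambda)$, which exceeds $\nu$ for large $T$. ∎

**Lemma 4.** *If $\beta$ is Pisot, then $\mathrm{BWC}_\lambda$ is in EXPTIME.*

*Proof.* Let $M=W/(1-\lambda)$. A slack greater than $M$ stays greater than $M$ and is safe in every state. We merge all such slacks into one symbol. The other safe slacks satisfy $|x|\le M$.

Write $\mu=a/b$ with integers $a$ and $b\ge1$. Every reachable slack satisfies
$$bx=\sum_{i<n}bw_i\beta^{n-i}-a\beta^n\in\mathbb Z[\beta].$$
Let $d$ be the degree of $\beta$, and let $\varrho<1$ bound the moduli of its other conjugates. The corresponding conjugates of $bx$ have modulus at most $bW/(1-\varrho)+|a|$. So when $|x|\le M$, all $d$ conjugates of $bx$ are $O(bW+|a|)$. Inverting a fixed Vandermonde matrix gives the same bound for its integer coordinates in the basis $1,\beta,\dots,\beta^{d-1}$.

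Hence the merged MDP has $O((bW+|a|)^d)$ configurations per state. We compute $\mathrm{val}$, build this MDP, compute $V$ exactly, and apply Lemma 3. ∎

### 5.3 Guarded systems

We now introduce an intermediate model in which rewards and slack can be programmed separately. Fix an integer $L\ge3$, and put
$$\Lambda=\lambda^L,\qquad\alpha=1/\Lambda,\qquad\delta=\Lambda/2,\qquad\mathbb K=\mathbb Q+\mathbb Q\lambda+\dots+\mathbb Q\lambda^{L-2}.$$
Elements of $\mathbb K$ are given by their rational coefficients.

**Definition 2.** A *guarded system* has a finite set $Q$ of states and finitely many actions in each state. An action $a$ has a *guard* $\theta_a\in\mathbb Q$, a *reward* $r_a\in\mathbb Q$, and a rational distribution $\rho_a$ with finite support on $\mathbb K\times Q$.

In a configuration $(q,x)$, an action $a$ of $q$ is *enabled* if $x>\theta_a$. Playing it earns $r_a$, draws $(w,q')$ from $\rho_a$, and leads to $(q',\alpha(x+w))$. The initial configuration is $(q,\alpha w)$, where $(w,q)$ is drawn from a further such distribution $\rho_{\rm in}$.

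A special state $\mathsf{rest}$ has a single action, with guard 0 and reward 0, that surely draws $(0,\mathsf{rest})$. The system is *proper* if every configuration reachable by enabled actions has an enabled action that surely leads to $\mathsf{rest}$ with positive slack. The *value* of a proper system is the optimal expected $\delta$-discounted reward of policies that play only enabled actions.

**Lemma 5.** *For fixed $\lambda$ and $L$, a proper guarded system can be translated in polynomial time into an instance of $\mathrm{BWC}_\lambda$ that is positive if and only if the system has positive value. The instance has $\mu=0$ and a memoryless model with full support. Its graph and model do not depend on the guards and rewards.*

*Proof.* **Rounds.** Each $q\in Q$ becomes a state of $\mathcal P_1$, with an edge of weight 0 to a state of $\mathcal P_2$ for each of its actions. A *branch* $(v,q')$, where $v=\sum_{j\le L-2}c_j\lambda^j$, is a path through fresh states, with weights $c_0,\dots,c_{L-2}$, from a state of $\mathcal P_2$ to $q'$. We add a state $\mathsf{sink}$ with a loop of weight 0.

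The play starts in a state of $\mathcal P_2$. It thus splits into rounds of $L$ edges, and its discounted sum is $\sum_n\Lambda^nv_n$, where $v_n$ is the weight of the branch in round $n$ (zero once in $\mathsf{sink}$). The slack at the start of a round evolves by $x\mapsto\alpha(x+v)$.

**Actions.** Let $\bar w_a$ be the mean weight under $\rho_a$. The state of action $a$ has three kinds of branches:

- a *main* branch $(w,q')$ with probability $\rho_a(w,q')/2$, for each pair in the support of $\rho_a$;
- a *trap* $(-\theta_a,\mathsf{sink})$ with probability $1/4$;
- a *jackpot* $(J_a,\mathsf{sink})$ with probability $1/4$, where $J_a=4(C+r_a)+\theta_a-2\bar w_a$.

Here $C\ge0$ is an integer large enough that $J_a\ge-\theta_a$ for all $a$. The mean weight of the round is $C+r_a$. The trap and the jackpot both respect the guarantee if $a$ is enabled, and the trap violates it otherwise.

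**Cancelling $C$.** Add a state $q_-$ with one action, whose branches $(-C,q_-)$ and $(-C,\mathsf{sink})$ each have probability $1/2$. Let $\bar w$ be the mean weight under $\rho_{\rm in}$, and choose an integer $R>\bar w+C\Lambda/(1-\Lambda)$. The initial state has the branches $(w,q)$ with probability $\rho_{\rm in}(w,q)/2$, and the branch $(R-\bar w,q_-)$ with probability $1/2$. All plays through $q_-$ have a positive discounted sum. We set $\nu=R/2$.

**Correctness.** A strategy that meets the guarantee plays only enabled actions, so it induces a policy of the guarded system. Every action takes a main branch with probability exactly $1/2$. Conditioned on main branches, the play is a run of the guarded system, with rewards $r_0,r_1,\dots$ The expected discounted sum in the game is therefore
$$\frac R2+\frac\Lambda2\sum_n\delta^n\big(C+\mathbb E\,r_n\big)-\frac\Lambda2\sum_n\delta^nC\;=\;\nu+\frac\Lambda2\,\mathbb E\sum_n\delta^nr_n.\tag{5}$$
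So a positive instance implies a positive value.

Conversely, suppose the value is positive. Follow a pure optimal policy for $T$ rounds, then move to $\mathsf{rest}$ with positive slack, as properness allows. This strategy has finite memory. It meets the guarantee on traps, on jackpots, and on plays that stay in $\mathsf{rest}$. It loses $O(\delta^T)$ in reward, so (5) exceeds $\nu$ for large $T$.

To obtain integer weights, multiply all weights and $\nu$ by a common denominator. The choice of $C$ and $R$ needs no information on $\lambda$ beyond a fixed integer bound on $\Lambda/(1-\Lambda)$. ∎

### 5.4 Undecidability outside the Pisot case

*Proof of Theorem 1(b).* By Lemma 1, we can fix $L\in\{3,4\}$ such that $\alpha=\beta^L$ is not Pisot. We then fix

- an integer $m\ge\alpha$,
- a rational $\theta>1+m/(1-\Lambda)$ with $\theta\notin\mathbb Z[\alpha]$, and
- an integer $\Theta>\alpha(\theta+m)$.

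These constants depend only on $\lambda$. Apply Lemma 2 to a sweeping machine that simulates a universal Turing machine and accepts when it halts. This gives a fixed operator $F$, and a vector $u_0$ for each input.

**The system.** The states are $\mathsf{rest}$, the indices $i\in I$, and a new state $\mathsf{mix}$. Put $u_0(\mathsf{mix})=0$. The initial configuration is $(\mathsf{mix},0)$. The actions are as follows.

| action | state | guard | reward | pair $(w,q')$ drawn |
|---|---|---|---|---|
| scramble | $\mathsf{mix}$ | $-\theta$ | $0$ | with probability $\frac12$, $(0,\mathsf{out})$; otherwise $(w,\mathsf{mix})$ with $w$ uniform in $\{-m,\dots,m\}$ |
| compute $\pi\in\Pi(i)$ | $i\in I$ | $-\theta$ | $0$ | $(0,j)$ with probability $\pi(j)$ |
| cash | $q\ne\mathsf{rest}$ | $\theta$ | $3+u_0(q)$ | $(\Theta,\mathsf{rest})$ |
| retreat | $q\ne\mathsf{rest}$ | $-\Theta$ | $-3$ | $(\Theta,\mathsf{rest})$ |

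Call the first two kinds *working* actions. An enabled working action leads to a slack greater than $-\alpha(\theta+m)>-\Theta$. So retreat is always enabled outside $\mathsf{rest}$, and the system is proper. All slacks lie in $\mathbb Z[\alpha]$, so none equals $\pm\theta$.

**Optimal actions.** For $q\ne\mathsf{rest}$ and $x\in\mathbb Z[\alpha]$ with $x>-\Theta$, let $U(q,x)$ be the optimal value from $(q,x)$. A run earns at most one nonzero reward, so $-3\le U\le4$. Since $\delta<1/2$, every working action is worth strictly between $-3$ and $2$. Cash is worth at least 2. It follows that:

- if $x>\theta$, cash is optimal and $U(q,x)=3+u_0(q)$;
- if $x<-\theta$, only retreat is enabled and $U(q,x)=-3$;
- if $|x|<\theta$, a working action is optimal.

**The timer.** For $x\ne0$, let $n(x)$ be the least $n\ge0$ with $|\alpha^nx|>\theta$. For $|x|<\theta$, the Bellman equation on $I$ reads $U(\cdot,x)=\delta F\big(U(\cdot,\alpha x)\big)$. At $x=0$, taking norms gives $U(i,0)=0$. For $x\neq0$, induction on $n(x)$ gives
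$$U(i,x)=\begin{cases}\delta^{n(x)}\big(3+u_{n(x)}(i)\big)&\text{if }x>0,\\ -3\,\delta^{n(x)}&\text{if }x<0.\end{cases}\tag{6}$$

**Cancellation.** For $|x|<\Theta$, put $\Delta(q,x)=U(q,x)+U(q,-x)$. By (6),
$$\Delta(\mathsf{out},0)=0,\qquad\Delta(\mathsf{out},x)=\delta^{n(x)}\,u_{n(x)}(\mathsf{out})\ge0\quad(x\ne0).\tag{7}$$
For $|x|>\theta$ we have $\Delta(\mathsf{mix},x)=3-3=0$. For $|x|<\theta$, add the Bellman equations at $x$ and at $-x$, replacing $w$ by $-w$ in the second. This gives
$$\Delta(\mathsf{mix},x)=\frac\delta2\,\Delta(\mathsf{out},\alpha x)+\frac{\delta}{2(2m+1)}\sum_{w=-m}^m\Delta\big(\mathsf{mix},\alpha(x+w)\big).\tag{8}$$
The infimum $s$ of $\Delta(\mathsf{mix},\cdot)$ is finite and satisfies $s\ge\min(0,\delta s/2)$. Hence $\Delta(\mathsf{mix},\cdot)\ge0$. The value of the system is $\frac12\Delta(\mathsf{mix},0)$.

**If the machine never accepts,** then $\Delta(\mathsf{out},\cdot)=0$ by (7) and Lemma 2. By (8), the supremum of $\Delta(\mathsf{mix},\cdot)$ is at most $\delta/2$ times itself. So the value is 0.

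**If the machine accepts,** then $\Delta(\mathsf{out},x)>0$ for all sufficiently small nonzero $x\in\mathbb Z[\alpha]$, because $n(x)\to\infty$ as $x\to0$. The sequences defined by
$$x_0=0,\qquad x_{j+1}=\alpha(x_j+w_j),\qquad w_j\in\{-m,\dots,m\},$$
reach every point of $\alpha Y_m(\alpha)$. By Proposition 1, one of them reaches a point $x_T$ with $0<|x_T|\le1$ and $\Delta(\mathsf{out},\alpha x_T)>0$.

From $|x_j|\le\Lambda|x_{j+1}|+m$ we get $|x_j|\le1+m/(1-\Lambda)<\theta$ for all $j\le T$. So (8) applies at each $x_j$, and all its terms are nonnegative. It gives $\Delta(\mathsf{mix},x_T)>0$, and then $\Delta(\mathsf{mix},x_j)>0$ for $j=T-1,\dots,0$. The value is positive.

The input affects only the rewards of the cash actions, so Lemma 5 completes the proof. ∎

### 5.5 EXPTIME-hardness

Together with Lemma 4, the next lemma proves Theorem 1(a). We now need a timer of exponential duration. We obtain it from a binary counter stored in the digits of the slack.

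**Lemma 6.** *For every algebraic $\lambda\in(0,1)$, $\mathrm{BWC}_\lambda$ is EXPTIME-hard.*

*Proof.* Choose $L$ so large that $\mathbb K=\mathbb Q(\lambda)$ and $\Lambda\le1/4$. Fix an integer $\Theta>2\alpha$. Apply Lemma 2 to a sweeping machine for an EXPTIME-complete language. Given an input, choose $k\ge1$ of polynomial magnitude such that, with $n=k2^k$, the input is accepted if and only if $u_n(\mathsf{out})>0$.

**The counter.** Consider a queue $(d_0,\dots,d_{k-1})$ of digits $\pm1$, initially all $-1$. A control stores a position modulo $k$ and a carry, initially set. One step removes $d_0$ and appends a digit $d'$, equal to $-d_0$ if the carry is set and to $d_0$ otherwise. The carry is then cleared if $d_0=-1$.

After each pass of $k$ steps, the counter stops if the carry is still set. Otherwise it sets the carry again. Each pass increments a binary number, so the counter stops after exactly $n$ steps. Its control has $2k+1$ states.

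**The system.** Besides $\mathsf{rest}$, the states are triples $(\varepsilon,c,i)$, where $\varepsilon=\pm1$, $c$ is a control state and $i\in I$. The *intended* slack for a queue is $x=\varepsilon\sum_{j<k}d_j\Lambda^j$. It has the sign of $\varepsilon d_0$ and satisfies $0<|x|<2$. Initially, $\varepsilon$ is uniform, $c$ is the initial control state, $i=\mathsf{out}$, and the slack is the intended one.

If $c$ has not stopped, there are two kinds of actions.

- *Read* $(e,\pi)$, for $e=\pm1$ and $\pi\in\Pi(i)$, has reward $e$. Its guard is 0 if $e=1$, and $-2$ if $e=-1$. It advances the control as if $d_0=\varepsilon e$, which determines a digit $d'$. Its weight is $-e+\varepsilon d'\Lambda^k$, and the next index is drawn from $\pi$.
- *Retreat* has guard $-\Theta$ and reward $-2$, and draws $(\Theta,\mathsf{rest})$.

If $c$ has stopped, the only action has guard $-\Theta$ and reward $u_0(i)$, and draws $(\Theta,\mathsf{rest})$.

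An enabled read leads to a slack greater than $-2\alpha$, so the system is proper. It has polynomial size, since $\Lambda^k$ has coefficients of $O(k)$ bits in $\mathbb Q(\lambda)$.

**Honesty is optimal.** At an intended slack, call a read *honest* if $e=\varepsilon d_0$. Honest reads are enabled and lead to the next intended slack. Rewards have absolute value at most 2 and $\delta\le1/8$. So all rewards after the current one contribute at most $2/7$ in absolute value.

If $\varepsilon d_0=1$, an honest read is worth at least $5/7$, and any other action is worth at most $-5/7$. If $\varepsilon d_0=-1$, an honest read is worth at least $-9/7$. The only other enabled action is then retreat, which is worth $-2$.

Let $d^{(t)}$ be the digit removed at step $t$ of the counter. It does not depend on the choices of $\pi$. By backward induction, the optimal value from the initial configuration with sign $\varepsilon$ is
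$$\varepsilon\sum_{t<n}\delta^td^{(t)}+\delta^nu_n(\mathsf{out}).$$
Averaging over $\varepsilon$ leaves $\delta^nu_n(\mathsf{out})$, and Lemma 5 applies. ∎

### 5.6 Memory requirements and variants

**Corollary 1.** *Let $\lambda$ be algebraic with $1/\lambda$ not Pisot. Then $\mathrm{BWC}_\lambda$ is complete for the recursively enumerable sets. No computable function of a positive instance bounds the memory needed to win it.*

*Proof.* We can decide whether a winning strategy of a given memory size exists. There are finitely many choices of update function and supports. These determine whether the guarantee holds, and Fact 3 of Sect. 2 lets us check it. For each choice, the expectation requirement is a first-order condition over the reals on the output probabilities. It is an open condition, so a real solution yields a rational one.

Enumerating memory sizes therefore semi-decides the problem. A computable bound would decide it, contrary to Theorem 1(b). ∎

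**Remark 1 (variants).** By Lemma 3, Theorem 1 also holds for infinite-memory strategies. It holds as well for the non-strict guarantee $\mathsf{DS}_\lambda\ge\mu$ used in [11], with the expectation threshold still strict. To see this, replace $>$ by $\ge$ in the definitions of *safe* and *enabled*. The proofs of Lemmas 3–5 are unchanged. So are the values computed in Sects. 5.4 and 5.5, because no slack analysed there equals a guard.

**Remark 2 (approximation).** For algebraic $\lambda$, safety of a configuration is decidable. Unfolding the MDP of Lemma 3 to depth $T$ then gives $V$ up to $\lambda^TW/(1-\lambda)$. What is undecidable is the exact comparison of this computable real number with $\nu$.

## 6 Truncated Sum Value Function: Shortest Path Problem

Here the remaining budget is already a timer. The difficulty is to make $\mathcal P_1$ use all of it while keeping the threshold $\nu$ short. We reward each additional round by a constant amount, using a variant of the two gadgets of [9, Sect. 5.3].

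**Theorem 2.** *The BWC shortest path problem, with positive weights and thresholds in binary, is EXPTIME-complete. Hardness holds for memoryless models with full support.*

*Proof.* Membership follows from the pseudo-polynomial algorithm of [9, Sect. 5.1]. For hardness, apply Lemma 2 to a sweeping machine for an EXPTIME-complete language. Given an input, we obtain $u_0$ and a binary number $n\geq1$ such that the input is accepted if and only if $u_n(\mathsf{out})>0$. Choose $k$ of polynomial magnitude with $n<2^k$, and put
$$H=2^{k+4},\qquad E=3\cdot2^k+2k+9,\qquad\mu=H+2n+1,\qquad\nu=E-2n.$$
Note that $E+1<H$.

**Lotteries.** Let $b$ be an integer and $e$ a rational with $3<e<b$. A *lottery* $(b,e)$ is a move to a state of $\mathcal P_2$ from which two paths lead to the target. The total costs are 3 and $b$, and the probabilities are chosen so that the mean is $e$.

**The game.** Each $i\in I$ is a state of $\mathcal P_1$, and $\mathsf{out}$ is initial. In state $i$, she has two kinds of moves.

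- She may *exit* by the lottery $(H,\,E-u_0(i))$.
- She may *compute* with some $\pi\in\Pi(i)$. An edge of weight 1 leads to a state of $\mathcal P_2$. A second edge of weight 1 leads to $j$ with probability $\pi(j)/2$, or to a side gadget with probability $1/2$. Edges of probability zero are omitted.

The side gadget starts with $k$ states of $\mathcal P_2$. For $0\le j<k$, the $j$-th of them chooses uniformly between two paths, of costs 2 and $2+2^{j+1}$. The total cost is $2k+2Z$, with $Z$ uniform in $\{0,\dots,2^k-1\}$. Then $\mathcal P_1$ chooses between an edge of weight $2^{k+1}+4$ to the target and the lottery $(H-2k,\,4)$.

**Permitted moves.** Call *budget* the largest further cost compatible with the guarantee. It starts at $H+2n$, and each computation lowers it by 2. From every state of $I$, $\mathcal P_2$ can force a cost of at least $H$. So at budget $H+2t$ with $0\le t\le n$, exiting is permitted, and computing requires $t\ge1$.

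Suppose $\mathcal P_1$ computes at such a budget and enters the side gadget. The direct edge is always permitted, since the gadget then costs at most $2^{k+2}+2k+2\le H$. Thus computing is permitted whenever $t\geq1$. The lottery is permitted exactly when $Z\le t-1$, which has probability $t/2^k$. It saves $2^{k+1}$ in expectation. The optimal expected cost of the gadget is therefore
$$2k+(2^k-1)+(2^{k+1}+4)-2t=E-6-2t.$$

**Optimal costs.** Let $J_t(i)$ be the least expected cost from state $i$ with budget $H+2t$, under the guarantee. We claim that
$$J_t(i)=E-2t-2^{-t}u_t(i)\qquad(0\le t\le n).$$
For $t=0$, exiting is forced and the claim holds. For $t\ge1$, the induction hypothesis shows that the best computation costs
$$2+\tfrac12(E-6-2t)+\tfrac12\Big(E-2(t-1)-2^{1-t}F(u_{t-1})(i)\Big)=E-2t-2^{-t}u_t(i).$$
This is at most $E-\frac32$, whereas exiting costs at least $E-1$. The claim follows.

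The optimum is attained by a strategy that remembers only the budget. Finally, $J_n(\mathsf{out})<\nu$ if and only if $u_n(\mathsf{out})>0$. ∎

## 7 Conclusion

For the mean-payoff, a guarantee and an expectation can be combined within the complexity class of the game alone [9]. The other two classical measures behave differently, because the margin over the guarantee acts as a memory. For the shortest path, and for discounting with a Pisot base, this memory has exponentially many relevant values and the problem is EXPTIME-complete. For every other base, it can hold arbitrarily long timers and the problem is undecidable.

Two questions remain. Our reductions do not cover the variant in which both thresholds are non-strict. Also, the fixed graph in Theorem 1(b) encodes a universal machine, and we do not know how few states suffice for undecidability.
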